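\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\avKL}[2]{\bar D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{The ACPO Guarantee for Average MDPs with Constraints:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average-Constrained Policy Optimization (ACPO) is a trust region method for constrained MDPs with the average criterion. Its main theorem, stated by Agnihotri, Jain and Luo, bounds the reward loss and constraint violation of one update using the inverse square root of a spectral gap. We show that this theorem is false as stated: each of its two inequalities can fail with two states, two actions and a feasible current policy. We then give a short, elementary proof of a corrected theorem that keeps the square root. For reversible chains, the claimed coefficient has to be multiplied by $\sqrt{2/\ln 2}<1.7$, and this factor is optimal. For arbitrary ergodic chains, no factor suffices, but the bounds hold with the gaps of the symmetrized chains and a factor $4$. If the current policy is infeasible, the reward bound needs one more term, whose coefficient is also optimal.
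\end{abstract}

\section{Introduction}

Trust region methods in reinforcement learning optimize a surrogate objective over policies close to the current one \citep{schulman}. For constrained Markov decision processes (CMDPs), the costs are replaced by surrogates as well \citep{achiam}. A surrogate averages over the states visited by the old policy, whereas true performance depends on the states visited by the new one. Under the average criterion, a guarantee for such a method therefore rests on a bound for the change in a stationary distribution.

Theorem~3.6 of \citet{acpo} is a guarantee of this kind for ACPO. Its distinctive feature is the coefficient $(1-\lambda_2)^{-1/2}$, where $\lambda_2$ is the second largest eigenvalue of the new transition matrix. For reversible chains, the coefficients in earlier guarantees are at least $(1-\lambda_2)^{-1}$.

We look for a simple proof of this guarantee. \emph{We do not prove the statement as printed, because it is false.} We give counterexamples and prove a corrected statement, Theorem~\ref{thm:main}, for the same update and under the same hypotheses.

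\medskip
\noindent\textbf{Main Contributions and Novelty.}

\noindent\textit{Corrective:} Section~\ref{sec:counter} refutes both published inequalities and locates two errors in their proof. It also shows why the corrected theorem has to differ from the original in the ways it does.

\noindent\textit{Technical:} Each of our two sensitivity bounds comes from inserting one explicit test function into the variational formula for the spectral gap. The proofs need no fundamental matrix, mean passage times, Bregman projections or Taylor approximations, and they use no lemma of \citet{acpo}.

\noindent\textit{Significance:} The square root dependence proposed by \citet{acpo} survives, with no dependence on the number of states. We know of no earlier valid proof of an ACPO guarantee with this dependence.

\medskip
\noindent\textbf{Related Work.}
The closest guarantees are those of \citet{zhang}, who also treat average cost constraints, and of \citet{dai}. Their coefficients are, respectively, Kemeny's constant minus one and an ergodicity coefficient of a group inverse. The proof of Dai and Gluzman is short too, but neither result gives the square root. The reduction to stationary distributions (Lemma~\ref{lem:diff}) and the final trust region step are standard. We follow \citet{kakade}, \citet{achiam} and \citet{zhang} for them.

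Bounding total variation by applying a Poincar\'e inequality to the square root of a density is the method behind the transportation-information inequality of \citet[Section~3]{guillin}. We use it in Lemma~\ref{lem:rev}. The symmetrization in that proof parallels the projection onto reversible chains of \citet{wolfer}, and the sharp constant comes from an entropy inequality of \citet{lin}, which we reprove. \citet{lsz} obtain square root perturbation bounds for Gibbs samplers, mainly under entropy factorization assumptions. We have not found Lemmas~\ref{lem:rev} and~\ref{lem:gen} in the literature.

\section{Preliminaries}

Consider an MDP with finite state space $S$, $|S|\ge2$, and finite action space $A$. Let $\Pi$ be the set of stationary policies. As in \citet{acpo}, the MDP is ergodic: each $\pi\in\Pi$ induces an irreducible, aperiodic transition matrix $P_\pi$, with stationary distribution $d_\pi>0$.

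\subsection{Average criterion}

For a reward or cost $u(s,a,s')$, let $J_u(\pi)$ be its long-run average under $\pi$. The bias and advantage functions are
\begin{align*}
\bar V_u^\pi(s)&=\sum_{t\ge0}\E_\pi\big[u(s_t,a_t,s_{t+1})-J_u(\pi)\mid s_0=s\big],\\
\bar A_u^\pi(s,a)&=\E\big[u(s,a,s')+\bar V_u^\pi(s')\mid s,a\big]-J_u(\pi)-\bar V_u^\pi(s).
\end{align*}
They satisfy $\E_{a\sim\pi}[\bar A_u^\pi(s,a)]=0$ at every state.

For a current policy $\pi$ and a second policy $\pi'$, we abbreviate $P_\pi,P_{\pi'},d_\pi,d_{\pi'}$ to $P,P',d,d'$, and put
\[
L_u(\pi')=\E_{s\sim d,\,a\sim\pi'}[\bar A_u^\pi(s,a)],\qquad
\epsilon_u=\max_s\big|\E_{a\sim\pi'}[\bar A_u^\pi(s,a)]\big|,
\]
\[
\avKL{\pi'}{\pi}=\E_{s\sim d}\big[\KL{\pi'(\cdot|s)}{\pi(\cdot|s)}\big].
\]

\subsection{Constrained MDPs and the published guarantee}

A CMDP has a reward $r$, costs $C_1,\dots,C_m$ and limits $l_1,\dots,l_m$. Write $J=J_r$, and call $\pi$ \emph{feasible} if $J_{C_i}(\pi)\le l_i$ for all $i$. Given a class $\Pi_\Theta\subseteq\Pi$, a policy $\pi\in\Pi_\Theta$ and $\delta>0$, ACPO moves to a solution $\pi'$ of
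\begin{equation}\label{eq:acpo}
\max_{\tilde\pi\in\Pi_\Theta}L_r(\tilde\pi)
\quad\text{s.t.}\quad
J_{C_i}(\pi)+L_{C_i}(\tilde\pi)\le l_i\ \ \forall i,\qquad
\avKL{\tilde\pi}{\pi}\le\delta .
\end{equation}
Let $V_{\max}=\max_i[J_{C_i}(\pi)-l_i]_+^2$. Let $\sigma^\pi$ be the maximum of $(1-\lambda)^{-1/2}$ over the eigenvalues $\lambda\ne1$ of $P_\pi$, a definition that presupposes a real spectrum. Theorem~3.6 of \citet{acpo} asserts that
\begin{align}
J(\pi')-J(\pi)&\ge-K\,\epsilon_r\sqrt{2(\delta+V_{\max})},\label{eq:oldR}\\
J_{C_i}(\pi')&\le l_i+K\big(\max\nolimits_j\epsilon_{C_j}\big)\sqrt{2(\delta+V_{\max})}\qquad\forall i,\label{eq:oldC}
\end{align}
with $K=\sigma^{\pi'}$.

\subsection{Spectral gaps}

The Dirichlet form of $\pi$ at a function $g:S\to\mathbb R$ is
\[
\cE_\pi(g)=\tfrac12\sum_{x,y}d(x)P(x,y)\big(g(y)-g(x)\big)^2=\sum_x d(x)\,g(x)\,(g-Pg)(x),
\]
where the second equality uses stationarity. Let $\rho^\pi$ be the least positive number such that
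\begin{equation}\label{eq:poincare}
\Var_{d}(g)\le(\rho^\pi)^2\,\cE_\pi(g)\qquad\text{for all }g.
\end{equation}
It is finite by irreducibility. By the variational formula for eigenvalues, $(\rho^\pi)^{-2}$ is the spectral gap of $(P+P^*)/2$, where $P^*$ is the adjoint of $P$ in $L^2(d)$. The chain is \emph{reversible} if $d(x)P(x,y)$ is symmetric in $x,y$. In that case $P^*=P$ and $\rho^\pi=\sigma^\pi$.

\section{The Corrected Guarantee for ACPO}

This section states the positive results. Their complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Policy Improvement for the Average-CMDP}

The error of a surrogate is controlled by the movement of the stationary distribution.

\begin{lemma}[\citealp{zhang}]\label{lem:diff}
For any $\pi,\pi'$ and $u$,
\[
|J_u(\pi')-J_u(\pi)-L_u(\pi')|\le\epsilon_u\,\|d'-d\|_1 .
\]
\end{lemma}

Earlier proofs next bound $\|d'-d\|_1$ by the total variation between the policies, and only then pass to the KL divergence. The square root is not available at that intermediate step (Remark~\ref{rem:errors}), so we work with the KL divergence directly.

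\begin{lemma}\label{lem:rev}
If $P$ and $P'$ are reversible, then
\[
\|d'-d\|_1\le\sqrt{2/\ln2}\;\sigma^{\pi'}\sqrt{2\avKL{\pi'}{\pi}} .
\]
\end{lemma}

\begin{lemma}\label{lem:gen}
For any $\pi$ and $\pi'$,
\[
\|d'-d\|_1\le4\max(\rho^\pi,\rho^{\pi'})\sqrt{2\avKL{\pi'}{\pi}} .
\]
\end{lemma}

The two lemmas are independent of each other. The first uses the test function $\sqrt{d/d'}$. The second uses $td'/(d+td')$ for a suitable number $t>0$.

\subsection{Trust Region Based Approach}

Every solution of \eqref{eq:acpo} lies in the trust region, whether or not $\pi$ is feasible. The lemmas therefore apply to it directly, with no projection argument.

\begin{theorem}\label{thm:main}
Let $\pi'$ solve \eqref{eq:acpo} for some $\pi\in\Pi_\Theta$, and let $K=4\max(\rho^\pi,\rho^{\pi'})$. Then
\begin{align}
J(\pi')-J(\pi)&\ge-\Big(K\epsilon_r+\mathbf 1\{\pi\text{ is infeasible}\}\,\|\bar A_r^\pi\|_\infty\Big)\sqrt{2\delta},\label{eq:newR}\\
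J_{C_i}(\pi')&\le l_i+K\epsilon_{C_i}\sqrt{2\delta}\qquad\forall i.\label{eq:newC}
\end{align}
If $P_\pi$ and $P_{\pi'}$ are reversible, both bounds hold with $K=\sqrt{2/\ln2}\;\sigma^{\pi'}$.
\end{theorem}

\begin{remark}
With these values of $K$, the published cost bound \eqref{eq:oldC} always holds, even without $V_{\max}$ and without the maximum over $j$. The published reward bound \eqref{eq:oldR} holds whenever $\pi$ is feasible.
\end{remark}

\section{Counterexamples and Sharpness}\label{sec:counter}

All instances in this section are ergodic, have a single constraint $(C,l)$, and use $\Pi_\Theta=\Pi$. In each of them, \eqref{eq:acpo} has a unique solution.

We use two observations. First, if $u(s,a)$ has mean zero under $\pi(\cdot|s)$ for every $s$, then $J_u(\pi)=0$, $\bar V_u^\pi=0$ and $\bar A_u^\pi=u$. Second, for fully supported $\pi,\pi'$, the reward
\[
r_0(s,a)=\ln\frac{\pi'(a|s)}{\pi(a|s)}+\KL{\pi(\cdot|s)}{\pi'(\cdot|s)}
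\]
has this property, and
\begin{equation}\label{eq:unique}
L_{r_0}(\tilde\pi)=\avKL{\tilde\pi}{\pi}-\E_{s\sim d}\big[\KL{\tilde\pi(\cdot|s)}{\pi'(\cdot|s)}\big]+\text{const}.
\end{equation}
Hence $\pi'$ is the unique maximizer of $L_{r_0}$ on the trust region with $\delta=\avKL{\pi'}{\pi}$.

\subsection{Failure of the Published Bounds}

\begin{example}[Feasible current policy]\label{ex:two}
Let $S=A=\{\pm1\}$. The next state is $a$ with probability $0.99$ and $-a$ otherwise. Put
\[
\pi(1|1)=0.75,\quad\pi(1|{-1})=0.25,\qquad\pi'(1|1)=0.8,\quad\pi'(1|{-1})=0.3 .
\]
The mean actions at $s$ are $s/2$ and $s/2+0.1$, so the mean next states are $0.49s$ and $0.49s+0.098$. Both chains are reversible with second eigenvalue $0.49$. The law $d$ is uniform, and $\E_{d'}[s]=0.098/0.51>0.19$.

Take $r=r_0$, $C(s,a)=sa-\frac12$, $l=0$, and
\[
\delta=\avKL{\pi'}{\pi}=\tfrac12\big(0.8\ln\tfrac{16}{15}+0.2\ln\tfrac45+0.3\ln\tfrac65+0.7\ln\tfrac{14}{15}\big)=0.00670\ldots
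\]
The mean of $C(s,\cdot)$ is $0$ under $\pi$ and $s/10$ under $\pi'$. Thus $\pi$ is feasible, $V_{\max}=0$, $\epsilon_C=0.1$ and $L_C(\pi')=0$. By \eqref{eq:unique}, $\pi'$ is the unique solution of \eqref{eq:acpo}. However,
\[
J_C(\pi')-l=0.1\,\E_{d'}[s]>0.019,\qquad\text{while}\qquad
\sigma^{\pi'}\epsilon_C\sqrt{2\delta}<0.1\sqrt{0.014/0.51}<0.017 .
\]
So the published cost bound fails. With another reward and cost, the same two policies violate the published reward bound, and $\pi$ is still feasible. This follows from Lemma~\ref{lem:realize} with $f(s)=s$.
\end{example}

\begin{example}[Infeasible current policy]\label{ex:infeasible}
Let $S=A=\{\pm1\}$, and let the next state be uniform regardless of $(s,a)$. Then $\sigma=\rho=1$ for every policy. Take $r=C=a$ and $l=-v$ with $0<v<1$. Let $\pi$ be uniform, let $\pi'$ have mean action $-v$ at both states, and set $\delta=\avKL{\pi'}{\pi}\le v^2$.

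By strict convexity of the KL divergence, $\pi'$ is the only policy satisfying the constraints of \eqref{eq:acpo}. The reward drops by $v$. Since $\epsilon_r=v$ and $V_{\max}=v^2$, inequality \eqref{eq:oldR} allows a drop of at most $2Kv^2$. It therefore fails for any fixed $K$ when $v$ is small.

Moreover, $\|\bar A_r^\pi\|_\infty\sqrt{2\delta}\sim v$ as $v\to0$. So the coefficient $1$ of the additional term in \eqref{eq:newR} cannot be lowered.
\end{example}

\begin{remark}[The errors]\label{rem:errors}
Lemma~3.3 of \citet{acpo} claims that
\[
\|d'-d\|_1\le\sigma^\star\,\E_{s\sim d}\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1,\qquad\sigma^\star=\max_{\tilde\pi}\sigma^{\tilde\pi}.
\]
In the MDP of Example~\ref{ex:two}, $\sigma^\star=\sqrt{50}$. For policies with mean actions $0.9s$ and $0.9s+0.05$, the left side is $0.049/0.118>0.41$ and the right side is $0.05\sqrt{50}<0.36$. Separately, the proof of their Theorem~3.6 treats $\pi$ as admissible in \eqref{eq:acpo}. This is true only when $\pi$ is feasible.
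\end{remark}

\subsection{Dependence on the Spectral Coefficient}

The next result shows that the reversible constant is optimal. It also shows that, in general, we can neither replace $\rho$ by $\sigma$ nor drop the old policy from $K$.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For every $0<c<\sqrt{2/\ln2}$, inequality \eqref{eq:oldC} with $K=c\,\sigma^{\pi'}$ fails in a two-state, hence reversible, instance.
\item[(b)] For every $K>0$, each of \eqref{eq:oldR} and \eqref{eq:oldC} fails in an instance with $\pi$ feasible and $\sigma^\pi=\sigma^{\pi'}=1$.
\item[(c)] For every $K>0$, inequality \eqref{eq:oldC} fails in an instance with $\rho^{\pi'}\le2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\section{Conclusions}

The published ACPO guarantee is false, but a guarantee with the same square root dependence holds and has an elementary proof. Our constant for reversible chains is optimal, and so is the coefficient of the term for an infeasible current policy. We do not claim that the constant $4$ for general chains is optimal. Like the original theorem, our result concerns the exact update \eqref{eq:acpo} and not its sampled approximation.

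\begin{thebibliography}{99}
\small

\bibitem[Achiam et~al.(2017)]{achiam}
J.~Achiam, D.~Held, A.~Tamar and P.~Abbeel. Constrained policy optimization. \emph{ICML}, 2017.

\bibitem[Agnihotri et~al.(2024)]{acpo}
A.~Agnihotri, R.~Jain and H.~Luo. ACPO: A policy optimization algorithm for average MDPs with constraints. \emph{ICML}, 2024. arXiv:2302.00808.

\bibitem[Dai and Gluzman(2021)]{dai}
J.~G. Dai and M.~Gluzman. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

\bibitem[Guillin et~al.(2009)]{guillin}
A.~Guillin, C.~L\'eonard, L.~Wu and N.~Yao. Transportation-information inequalities for Markov processes. \emph{Probability Theory and Related Fields}, 144, 2009. arXiv:0706.4193.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Lin(1991)]{lin}
J.~Lin. Divergence measures based on the Shannon entropy. \emph{IEEE Transactions on Information Theory}, 37(1):145--151, 1991.

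\bibitem[Lin et~al.(2026)]{lsz}
N.~Lin, A.~Smith and Y.~Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

\bibitem[Schulman et~al.(2015)]{schulman}
J.~Schulman, S.~Levine, P.~Abbeel, M.~Jordan and P.~Moritz. Trust region policy optimization. \emph{ICML}, 2015.

\bibitem[Wolfer and Watanabe(2021)]{wolfer}
G.~Wolfer and S.~Watanabe. Information geometry of reversible Markov chains. arXiv:2106.05669, 2021.

\bibitem[Zhang and Ross(2021)]{zhang}
Y.~Zhang and K.~W. Ross. On-policy deep reinforcement learning for the average-reward criterion. \emph{ICML}, 2021. arXiv:2106.07329.

\end{thebibliography}

\appendix
\section{Appendix}

Sums without an index run over $S$.

\subsection{Proofs}\label{app:proofs}

Write $D=\avKL{\pi'}{\pi}$, which we may assume is finite, and $B=\sum\sqrt{dd'}$. Cauchy--Schwarz gives
\begin{equation}\label{eq:lecam}
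\|d'-d\|_1^2\le\sum\big(\sqrt{d'}-\sqrt d\big)^2\,\sum\big(\sqrt{d'}+\sqrt d\big)^2=4(1-B^2).
\end{equation}
Let $F(a,b)=a\ln(a/b)-a+b$, with $F(0,b)=b$, and $F(a,0)=\infty$ for $a>0$. Then
\begin{equation}\label{eq:F}
\big(\sqrt a-\sqrt b\big)^2\le F(a,b),\qquad
\sum_{x,y}d(x)\,F\big(P'(x,y),P(x,y)\big)\le D .
\end{equation}
The first inequality follows from $\ln z\le z-1$ at $z=\sqrt{b/a}$. In the second, the sum over $y$ is the KL divergence between the two laws of the next state. By the log-sum inequality, this is at most the divergence between the two laws of the action.

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Let $f(s)=\E_{a\sim\pi'}[\bar A_u^\pi(s,a)]$. Average the definition of $\bar A_u^\pi$ over $s\sim d'$ and $a\sim\pi'$. The bias terms cancel by stationarity, leaving $\sum d'f=J_u(\pi')-J_u(\pi)$. Since $\sum df=L_u(\pi')$ and $|f|\le\epsilon_u$, the claim follows.
\end{proof}

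\begin{proof}[Proof of Lemma~\ref{lem:rev}]
We use the scalar inequality
\begin{equation}\label{eq:scalar}
(\ln2)\big(\sqrt a-\sqrt b\big)^2\le F(a,q)+F(b,q)\qquad(a,b,q\ge0),
\end{equation}
which is verified below. Put $h=\sqrt{d/d'}$, $R(x,y)=d(x)P'(x,y)$ and $Q(x,y)=d(x)P(x,y)$. Reversibility of $P'$ gives $d'(x)P'(x,y)h(y)^2=R(y,x)$. Reversibility of $P$ says that $Q$ is symmetric. Hence, by \eqref{eq:scalar} and \eqref{eq:F},
\[
\cE_{\pi'}(h)=\frac12\sum_{x,y}\Big(\sqrt{R(x,y)}-\sqrt{R(y,x)}\Big)^2
\le\frac1{\ln2}\sum_{x,y}F\big(R(x,y),Q(x,y)\big)\le\frac D{\ln2}.
\]
Since $\Var_{d'}(h)=1-B^2$, inequalities \eqref{eq:lecam} and \eqref{eq:poincare} give $\|d'-d\|_1^2\le4(\sigma^{\pi'})^2D/\ln2$, as required.

With $\frac12$ in place of $\ln2$, inequality \eqref{eq:scalar} is immediate from \eqref{eq:F}. For the sharp constant, scale so that $a+b=1$; the case $a=b=0$ is trivial. The right side is least at $q=\frac12$. There the claim reads $H\le z\ln2$, where $H=-a\ln a-b\ln b$ and $z=2\sqrt{ab}$. Writing $a=(1+\tanh\theta)/2$ with $\theta\ge0$, we get $z=1/\cosh\theta$ and $dH/dz=\theta/\sinh\theta$, which increases with $z$. So $H$ is convex in $z$, and it lies below its chord from $(0,0)$ to $(1,\ln2)$.
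\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
For $t>0$, define functions on $S$ by
\[
g=\frac{td'}{d+td'},\qquad w=d\,g=td'(1-g),\qquad\text{so that}\quad\frac1w=\frac1d+\frac1{td'} .
\]
As $t$ goes from $0$ to $\infty$, $\sum w$ moves continuously from $0$ to $1$. Fix $t$ with $\sum w=\frac12$.

\emph{Energy.} Let $T=\cE_\pi(g)+t\,\cE_{\pi'}(1-g)$. The second expression for the Dirichlet form gives
\[
T=\sum w\,(g-Pg)+\sum w\,(P'g-g)=\sum_{x,y}w(x)\,(P'-P)(x,y)\,\big(g(y)-g(x)\big).
\]
Below, $w,d,d'$ are evaluated at $x$ and $P,P'$ at $(x,y)$. By Cauchy--Schwarz and the formula for $1/w$, we have $w(\sqrt P+\sqrt{P'})^2\le dP+td'P'$. Factor $P'-P$ as a difference of squares and apply Cauchy--Schwarz to the sum:
\[
T^2\le\sum_{x,y}w\big(\sqrt{P'}-\sqrt P\big)^2\cdot\sum_{x,y}(dP+td'P')\big(g(y)-g(x)\big)^2\le D\cdot2T .
\]
The last step uses $w\le d$ and \eqref{eq:F}. Thus $T\le2D$.

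\emph{Variance.} Since $\E_d[g]=\frac12$ and $\E_{d'}[1-g]=\frac1{2t}$,
\[
\Var_d(g)+t\Var_{d'}(1-g)=\Big(\sum wg-\frac14\Big)+\Big(\sum w(1-g)-\frac1{4t}\Big)=\frac14\Big(1-\frac1t\Big).
\]
With $\rho=\max(\rho^\pi,\rho^{\pi'})$, inequality \eqref{eq:poincare} now gives $1-1/t\le4\rho^2T\le8\rho^2D$.

Finally, $w\le\frac12\sqrt{tdd'}$ by the AM--GM inequality, and summing gives $B^2\ge1/t$. By \eqref{eq:lecam},
\[
\|d'-d\|_1^2\le4(1-1/t)\le32\rho^2D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last constraint of \eqref{eq:acpo} gives $D\le\delta$. By Lemma~\ref{lem:diff}, together with Lemma~\ref{lem:gen} or Lemma~\ref{lem:rev},
\[
|J_u(\pi')-J_u(\pi)-L_u(\pi')|\le K\epsilon_u\sqrt{2\delta}.
\]
For $u=C_i$, the constraint $J_{C_i}(\pi)+L_{C_i}(\pi')\le l_i$ yields \eqref{eq:newC}.

Now take $u=r$. If $\pi$ is feasible, it satisfies the constraints of \eqref{eq:acpo}, so $L_r(\pi')\ge L_r(\pi)=0$. Otherwise, use $\E_{a\sim\pi}[\bar A_r^\pi(s,a)]=0$, Pinsker's inequality $\|p-q\|_1^2\le2\KL pq$ and Jensen's inequality to get
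\[
|L_r(\pi')|\le\|\bar A_r^\pi\|_\infty\,\E_{s\sim d}\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1\le\|\bar A_r^\pi\|_\infty\sqrt{2\delta}.
\]
In both cases \eqref{eq:newR} follows.
\end{proof}

\subsection{Sharpness of the Performance and Constraint Bounds}\label{app:sharp}

The following lemma turns a large movement of the stationary distribution into an instance of \eqref{eq:acpo}.

\begin{lemma}\label{lem:realize}
In an ergodic MDP, let $\pi,\pi'$ be fully supported policies that differ at every state, and let $\delta=\avKL{\pi'}{\pi}$. Suppose that $K>0$ and $f:S\to[-1,1]$ satisfy $\sum(d'-d)f>K\sqrt{2\delta}$. Then there are $r,C,l$ for which $\pi'$ is the unique solution of \eqref{eq:acpo} over $\Pi$ and \eqref{eq:oldC} fails. If also $\sum df=0$, then each of \eqref{eq:oldR} and \eqref{eq:oldC} can be made to fail in this way with $\pi$ feasible.
\end{lemma}

\begin{proof}
Let $\chi(s)=\sum_a\pi'(a|s)^2/\pi(a|s)-1>0$. For real $\alpha$, put
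\[
C(s,a)=\frac{\alpha f(s)}{\chi(s)}\Big(\frac{\pi'(a|s)}{\pi(a|s)}-1\Big),\qquad l=\alpha\sum df,\qquad r=r_0+C .
\]
The mean of $C(s,\cdot)$ is $0$ under $\pi$ and $\alpha f(s)$ under $\pi'$. So $\pi'$ meets both constraints of \eqref{eq:acpo} with equality. Among admissible policies it thus maximizes $L_C$ and, by \eqref{eq:unique}, uniquely maximizes $L_{r_0}$. It is therefore the unique solution.

We have $J_C(\pi')-l=\alpha\sum(d'-d)f$, $\epsilon_C\le|\alpha|$ and $V_{\max}\le\alpha^2$. Hence \eqref{eq:oldC} fails for small $\alpha>0$.

If $\sum df=0$, then $\pi$ is feasible and $V_{\max}=0$ for every $\alpha$. As $\alpha\to-\infty$,
\[
J(\pi')-J(\pi)=-|\alpha|\sum(d'-d)f+O(1),\qquad\epsilon_r\le|\alpha|+O(1),
\]
so \eqref{eq:oldR} eventually fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In each part we set $\delta=\avKL{\pi'}{\pi}$ and apply Lemma~\ref{lem:realize}. In (a) and (c) we take $f=\operatorname{sign}(d'-d)$.

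(a) Let $S=A=\{0,1\}$ and let $v\downarrow0$. Action $0$ switches the state with probability $v^4$, and action $1$ switches it with probability $1-v^4$. At states $0$ and $1$, let $\pi$ choose action $1$ with probabilities $v^2$ and $v$, and let $\pi'$ do so with probabilities $2v^2$ and $v^3$. The switching probabilities are asymptotic to these four numbers. Therefore
\[
d(1)\sim v,\qquad d'(0)\sim v/2,\qquad(\sigma^{\pi'})^{-2}\sim2v^2 .
\]
The KL divergences at states $0$ and $1$ are asymptotic to $(2\ln2-1)v^2$ and $v$, so $\delta\sim(2\ln2)v^2$. It follows that $\|d'-d\|_1\to2$ and $\sigma^{\pi'}\sqrt{2\delta}\to\sqrt{2\ln2}$. Their ratio tends to $\sqrt{2/\ln2}>c$.

(b) Let $S=\{\pm1\}^n$ with $n$ odd, and $A=\{\pm1\}$. A transition deletes the first coordinate and appends $a$ with probability $\frac34$, or $-a$ otherwise. Under any policy, all $n$-step transition probabilities are positive, so the MDP is ergodic. Let $\pi$ be uniform, and let $\pi'$ have mean action $v\in(0,1)$ at every state. Then $\delta\le v^2$.

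Each of $P^n$ and $(P')^n$ has identical rows. So all eigenvalues other than $1$ vanish, and $\sigma^\pi=\sigma^{\pi'}=1$. The coordinates are independent with mean $0$ under $d$, and independent with mean $v/2$ under $d'$. For $f(s)=\operatorname{sign}(s_1+\dots+s_n)$ we have $\sum df=0$, while $\sum d'f\to1$ as $n\to\infty$. Choose $v$ with $\sqrt2Kv<1$, and then take $n$ large.

(c) Let $S=\{\pm1\}^n$, and let $N$ be the kernel that flips each coordinate independently with probability $\frac14$. It is positive and symmetric, with eigenvalues $2^{-j}$ for $0\le j\le n$. Action $0$ applies $N$ to the current state, and action $1$ applies $N$ to $(1,\dots,1)$. Let $\pi$ choose action $1$ with probability $v$, and for now let $\pi'$ never choose it. Then $\rho^{\pi'}=\sqrt2$, $d'$ is uniform and $\delta=-\ln(1-v)$. Fix $v>0$ with $K\sqrt{2\delta}<1$.

The law $d$ is a mixture, with weights $v(1-v)^{j-1}$ for $j\ge1$, of product laws whose coordinates have mean $2^{-j}$. Consider the event $s_1+\dots+s_n>n^{3/4}$. By Chebyshev's inequality, its probability tends to $0$ under $d'$ and to $1$ under each component of $d$, hence under $d$. So $\|d'-d\|_1>1$ for large $n$.

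Fix such an $n$, and let $\pi'$ choose action $1$ with a sufficiently small positive probability. By continuity, the inequalities $\rho^{\pi'}<2$ and $K\sqrt{2\delta}<1<\|d'-d\|_1$ persist, and Lemma~\ref{lem:realize} applies.
\end{proof}

\end{document}
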